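# How Many Counterexamples Does Policy Refinement Need? Counting the Environments a Safe Policy Can Tell Apart

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven policy refinement alternates between a verifier, which finds an environment where the current policy is unsafe, and an entropy-regularized learner, which repairs the policy. We ask which property of the set of environments decides how many rounds this takes. The answer is the number $N(\varepsilon)$ of environments that can be told apart, with score $\varepsilon$, from one trajectory of a safe policy. For horizon $H$ and $A$ actions, we give a parameter-free rule that reaches an $\varepsilon$-safe policy after at most $4H\log_2A\cdot N(\varepsilon/17)$ counterexamples. The bound does not otherwise depend on the number of states or environments, or on what happens under other policies. We prove a lower bound for every family of dynamics. It matches up to universal constants, in the count and in the scale, whenever the dynamics agree on the second half of the horizon. As an application, if every transition is within $\chi^2$-divergence $\delta$ of a nominal model, the optimal number of rounds is $\Theta(\min\{H,1/\delta\}(1+\delta)^H\varepsilon^{-2}\log A)$, under mild conditions on the parameters.

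## 1. Introduction

A policy trained by reinforcement learning may fail in conditions that it did not meet in training. Baheri (2023) formulates a repair loop for this situation. Bayesian optimization searches a set $\mathcal E$ of environment configurations for the one with the lowest robustness. An entropy-regularized step then updates the policy, using a reward built from that counterexample. Every round requires a global search, so the number of rounds is the basic cost. That paper expresses the convergence rate through an unspecified function (its Theorem 4) and treats model mismatch separately (its Theorem 5). It does not relate the cost to $\mathcal E$.

Existing guarantees for such loops measure the size of the search space. Cutting-set methods are analyzed by packing the parameter space (Mutapcic and Boyd 2009). Learning from counterexamples is governed by the Littlestone dimension of the hypothesis class (Littlestone 1988; Braverman et al. 2026). Playing a no-regret learner against the verifier turns a regret bound into a round bound (Freund and Schapire 1999). For history-dependent policies, which robustness to several environments can require (van der Vegt, Jansen, and Junges 2023), this gives $O(\varepsilon^{-2}\log|V|)$ rounds, where $V$ is the set of deterministic policies (Farina et al. 2022). The underlying regret bound is nearly optimal against unrestricted environments (Fan, Kroer, and Farina 2024). However, $\log|V|$ can be as large as the number of state sequences.

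Closer to our question are methods that adapt to how often each history is reached, such as counterfactual regret minimization (Zinkevich et al. 2007) and the adaptive regularizers of Fiegel et al. (2023). Smoothed online learning (Haghtalab, Roughgarden, and Shetty 2021) and coverability (Xie et al. 2023) exploit a measure that dominates a family of distributions. To our knowledge, none of these works characterizes the number of counterexamples needed for a given family of environments.

We give such a characterization. Its upper bound comes from a rule that keeps a separate entropy temperature at each history. When a counterexample reaches a history whose temperature is too low, the rule charges a penalty there and raises the temperature. If refinement is slow, these charges form a decoder that identifies the environment from one trajectory of the safe policy. Conversely, any such decoder can be turned into a specification on which every refiner is slow.

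Several ingredients are borrowed. The regularizer is a weighted dilated entropy (Hoda et al. 2010), closely related to causal entropy (Ziebart, Bagnell, and Dey 2010). Setting a temperature to an accumulated cost follows AdaHedge (de Rooij et al. 2014). Subtracting that cost from the reward, so that the comparator pays it, follows Steinhardt and Liang (2014). The charging scheme, its reading as a decoder, and the resulting characterization are the contributions of this paper. We use none of the theorems of Baheri (2023).

## 2. Problem Formulation and Methodology

There are finitely many states, $A\ge2$ actions, and a horizon $H$. Put $\kappa=\log_2A\ge1$. A *history* of depth $j\le H$ is a sequence $h=(s_1,a_1,\dots,s_j)$. A *trajectory* is a sequence $\xi=(s_1,a_1,\dots,s_H,a_H)$. We write $|h|$ for the depth and $\preceq$ for the prefix relation.

An environment $e\in\mathcal E$ has *dynamics* and a *robustness function* $\rho_e(\xi)\in[-1,1]$. The dynamics give the law of each state conditional on the past, and need not be Markov. Let $p_e(h)$ be the product of the state probabilities along $h$. A policy gives action probabilities $\pi(a\mid h)$. Let $\pi(h)$ be their product along $h$, and put $\pi(h,a)=\pi(h)\pi(a\mid h)$. Then $h$ occurs with probability $P_{\pi,e}(h)=\pi(h)p_e(h)$, and the robustness value is
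$$g(\pi;e)=\mathbb E_{\pi,e}[\rho_e(\xi)].$$
A single specification that reads a final outcome, such as a clearance, is covered by letting $\rho_e(\xi)$ be the conditional mean of that outcome. Every $\rho_e$ arises in this way.

We identify a policy with the vector $(\pi(h,a))_{h,a}$, in which $g$ is linear. The policy class $\Theta$ is any nonempty closed convex set of these vectors. Examples are all policies, all mixtures of finitely many given policies, and all policies whose nominal return exceeds or equals a given floor. A policy is *safe* if $g(\pi;e)\ge0$ for all $e\in\mathcal E$, and *$\varepsilon$-safe* if $g(\pi;e)\ge-\varepsilon$ for all $e\in\mathcal E$.

**Verification.** In round $t$ the refiner proposes $\pi_t\in\Theta$. Unless $\pi_t$ is $\varepsilon$-safe, the verifier returns a counterexample $e_t$ with $g(\pi_t;e_t)<-\varepsilon$. The refiner receives the full model of $e_t$. We count rounds and do not charge for computation. Our upper bounds allow any choice of counterexample. Our lower bounds hold for the *exact verifier*, which returns $\arg\min_e g(\pi_t;e)$ and breaks ties in a fixed order.

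**Telling Environments Apart.** For a list $e_1,\dots,e_k\in\mathcal E$, with repetitions allowed, define the *score*
$$\sigma_{\pi,j}(e_1,\dots,e_k)=\frac1k\sum_{|z|=j}\Big(\sum_{i=1}^kP_{\pi,e_i}(z)^2\Big)^{1/2}=\max_u\frac1k\sum_{i=1}^k\mathbb E_{\pi,e_i}[u_i(z)].\tag{1}$$
The maximum is over *decoders* $u$, which map each history $z$ of depth $j$ to a nonnegative vector with $\|u(z)\|_2\le1$. Put
$$N_{\pi,j}(\varepsilon)=\max\{k:\ \sigma_{\pi,j}(e_1,\dots,e_k)\ge\varepsilon\text{ for some list}\},\qquad N_\pi=N_{\pi,H}.$$
This number depends only on the dynamics. It is finite, because the score is at most $\sqrt{M/k}$ when there are $M$ histories of depth $j$.

If $\alpha$ is the best probability of guessing a uniformly random index $i$ from $z$, then $\alpha\le\sigma\le\sqrt\alpha$. Also, $\ln(k\sigma^2)$ is the information radius of order two of Sibson (1969). If all environments have the same dynamics, then $N_\pi(\varepsilon)=\lfloor\varepsilon^{-2}\rfloor$, the smallest possible value.

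**Policy Refinement.** The refiner keeps temperatures $\lambda_t(h)\ge0$, starting from $\lambda_1\equiv0$, and one reward $R_i$ for each past counterexample. Let
$$\phi_h(\pi)=\pi(h)\sum_a\pi(a\mid h)\ln\big(A\,\pi(a\mid h)\big)\in[0,\kappa\,\pi(h)]$$
be the entropy deficit at $h$. In round $t$ the refiner proposes a maximizer $\pi_t\in\Theta$ of the continuous concave function
$$F_t(\pi)=\sum_{i<t}\mathbb E_{\pi,e_i}[R_i(\xi)]-\sum_h\lambda_t(h)\phi_h(\pi).\tag{2}$$
Since $F_1=0$, it can start from any given policy in $\Theta$.

After receiving $e_t$, write $p_t=p_{e_t}$. For each history with $p_t(h)>0$, define its *novelty* $\nu_t(h)$ by rounding $p_t(h)/\lambda_t(h)$ up to an integer power of two and capping the result at $1$. If $\lambda_t(h)=0$, the novelty is $1$. Thus
$$\nu_t(h)\le\frac{2p_t(h)}{\lambda_t(h)},\qquad\text{and}\qquad\nu_t(h)<1\ \Longrightarrow\ \frac{p_t(h)}{\lambda_t(h)}\le\nu_t(h).\tag{3}$$
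Call such an $h$ a *record* if its novelty is strictly larger than that of every shorter history $h'\preceq h$. The *charge* $c_t(h)$ equals $\nu_t(h)$ at records and $0$ at all other histories. The update is
$$R_t(\xi)=\rho_{e_t}(\xi)-2\sum_{h\preceq\xi}c_t(h),\qquad\lambda_{t+1}(h)=\lambda_t(h)+\frac{c_t(h)p_t(h)}{\kappa}.\tag{4}$$
The rule needs no knowledge of $\mathcal E$, $\varepsilon$, or $N$.

## 3. Theoretical Results

We prove five statements.

1. The regret against any policy is bounded in terms of that policy's own trajectory laws.
2. The number of counterexamples is at most $4\kappa HN_\pi(\varepsilon/17)$ for every safe $\pi\in\Theta$.
3. A corresponding lower bound holds for every family of dynamics.
4. Under model mismatch, the optimal number of rounds is determined up to a constant factor.
5. No such upper bound holds if the proposals must be Markov.

For $x\in\mathbb R_{\ge0}^T$, write
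$$\|x\|_{(m)}=\max\{\langle v,x\rangle:\ v\in[0,1]^T,\ \|v\|_2^2\le m\}.$$
Note that $\|x\|_{(m)}\le\sqrt m\,\|x\|_2$.

**Theorem 1. (Regret Bound).** *Run (2)–(4) on any environments $e_1,\dots,e_T$, possibly chosen adaptively. For every $\pi\in\Theta$ and every partition $\mathcal I$ of $\{1,\dots,H\}$ into intervals,*
$$\sum_{t=1}^T\big(g(\pi;e_t)-g(\pi_t;e_t)\big)\le12\sum_{I\in\mathcal I}\ \sum_{|z|=\max I}\big\|\big(P_{\pi,e_t}(z)\big)_{t\le T}\big\|_{(3\kappa|I|)}.\tag{5}$$

**PROOF.** *Step 1: optimality of the proposal.* Fix $t$ and $\pi\in\Theta$. At histories with $\pi_t(h)=0$, set $\pi_t(\cdot\mid h)=\pi(\cdot\mid h)$. This changes no trajectory law. Put
$$K(h)=\mathrm{KL}\big(\pi(\cdot\mid h)\,\|\,\pi_t(\cdot\mid h)\big),\qquad B=\sum_h\lambda_t(h)\pi(h)K(h),$$
with the convention $0\cdot\infty=0$.

The one-sided derivative of $\phi_h$ at $\pi_t$ in the direction $\pi-\pi_t$ is
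$$\phi_h(\pi)-\phi_h(\pi_t)-\pi(h)K(h).$$
If $\pi_t(h)>0$, both quantities equal $\sum_a(\pi(h,a)-\pi_t(h,a))\ln(A\pi_t(a\mid h))$, which may be $-\infty$. If $\pi_t(h)=0$, both equal $\phi_h(\pi)$, because $\phi_h$ is homogeneous of degree one in $(\pi(h,a))_a$. The derivative of $F_t$ in this direction is nonpositive, so
$$F_t(\pi)\le F_t(\pi_t)-B.\tag{6}$$

*Step 2: Pinsker's inequality between records.* We claim that
$$g(\pi;e_t)-g(\pi_t;e_t)\le B+2\,\mathbb E_{\pi,e_t}\Big[\sum_{h\preceq\xi}c_t(h)\Big].\tag{7}$$
Bounding variation distance with stopping times is classical (Kabanov, Liptser, and Shiryaev 1986). We prove the form that we need.

Work in $e_t$. For a record $h$, let $\Delta(h)$ be the expected robustness when play continues from $h$ with $\pi$, minus the same quantity with $\pi_t$. If $c_t(h)=1$, no later record occurs, and $\Delta(h)\le2=2c_t(h)$.

Suppose instead that $c=c_t(h)<1$. The *stage* of $h$ consists of the histories visited from $h$ up to, but excluding, the next record $h^+$. If there is no next record, the stage lasts to the end and we put $\Delta(h^+)=0$. Consider the hybrid policy that follows $\pi$ during the stage and $\pi_t$ afterwards.

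Starting from $h$, the advantage of $\pi$ over the hybrid is $\mathbb E_\pi[\Delta(h^+)\mid h]$. By the chain rule, the KL divergence of the hybrid's law from that of $\pi_t$ is
$$D=\mathbb E_\pi\Big[\sum_{h'\text{ in the stage}}K(h')\ \Big|\ h\Big].$$
By Pinsker's inequality, the advantage of the hybrid over $\pi_t$ is at most $\sqrt{2D}\le D/c+c/2$. Every $h'$ in the stage has $\nu_t(h')\le c<1$, so (3) gives $1/c\le\lambda_t(h')/p_t(h')$. Hence
$$\Delta(h)\le2c_t(h)+\mathbb E_\pi\Big[\sum_{h'\text{ in the stage}}\frac{\lambda_t(h')}{p_t(h')}K(h')+\Delta(h^+)\ \Big|\ h\Big].$$
Every reachable history of depth one is a record, so we can iterate these bounds from the start. Each $h'$ is visited with probability $\pi(h')p_t(h')$, so the terms containing $K$ total at most $B$. This proves (7).

*Step 3: the regret is at most three times the charges.* By (4), inequality (7) says that $\mathbb E_{\pi,e_t}[R_t]\le g(\pi_t;e_t)+B$. Temperatures never decrease and $\phi_h\ge0$. Together with (6), this gives
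$$F_{t+1}(\pi)\le F_t(\pi)+\mathbb E_{\pi,e_t}[R_t]\le F_t(\pi_t)+g(\pi_t;e_t)$$
for all $\pi\in\Theta$. By induction, $F_{T+1}(\pi)\le\sum_tg(\pi_t;e_t)$.

Let
$$Z=\sum_t\sum_hc_t(h)P_{\pi,e_t}(h)=\kappa\sum_h\pi(h)\lambda_{T+1}(h).$$
The entropy term in $F_{T+1}(\pi)$ is at most $Z$, so $F_{T+1}(\pi)\ge\sum_tg(\pi;e_t)-3Z$. The left side of (5) is therefore at most $3Z$.

*Step 4: the charges form a decoder.* Fix $h$ with $\Lambda=\lambda_{T+1}(h)>0$. Let $t_0$ be the first round with $\lambda_{t_0+1}(h)>\Lambda/2$. Put $\tilde c_t(h)=c_t(h)$ for $t\ge t_0$, and $\tilde c_t(h)=0$ for $t<t_0$. If $\Lambda=0$, all charges at $h$ vanish, and we put $\tilde c_t(h)=0$.

Since $\lambda_{t_0}(h)\le\Lambda/2$, the rounds from $t_0$ on supply at least half of $\Lambda$. Consequently
$$Z\le2\sum_t\sum_h\tilde c_t(h)P_{\pi,e_t}(h).\tag{8}$$
For $t>t_0$ we have $\lambda_t(h)>\Lambda/2$, so (3) and (4) give
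$$c_t(h)^2\le\frac{4c_t(h)p_t(h)}{\Lambda}=4\kappa\,\frac{\lambda_{t+1}(h)-\lambda_t(h)}{\Lambda}.$$
These temperature increments total at most $\Lambda/2$. Adding round $t_0$, we get $\sum_t\tilde c_t(h)^2\le1+2\kappa\le3\kappa$.

For $I\in\mathcal I$ and $|z|=\max I$, define
$$v_t(z)=\max\{\tilde c_t(h):h\preceq z,\ |h|\in I\}.$$
Then $v(z)\in[0,1]^T$ and $\|v(z)\|_2^2\le3\kappa|I|$. For fixed $t$, the nonzero charges along $z$ are distinct powers of two. Hence the sum of $\tilde c_t(h)$ over $h\preceq z$ with $|h|\in I$ is at most $2v_t(z)$. By (8),
$$Z\le4\sum_{I\in\mathcal I}\ \sum_{|z|=\max I}\ \sum_tv_t(z)P_{\pi,e_t}(z).$$
With Step 3, this proves (5). $\blacksquare$

Only the comparator's trajectory laws appear on the right side of (5). The environments may differ arbitrarily at histories that the comparator avoids, even if the refiner's proposals visit them.

**Theorem 2. (Number of Counterexamples).** *Let $\pi\in\Theta$ be safe and let $0<\varepsilon\le1$. The number $T$ of counterexamples returned to the rule (2)–(4) satisfies*
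$$T\le4\kappa H\,N_\pi(\varepsilon/17),\tag{9}$$
*and also*
$$T\le4\kappa\max_{j\le H}\ (H-j+1)\,N_{\pi,j}\Big(\frac{\varepsilon}{17\log_2(2H)}\Big).\tag{10}$$

**PROOF.** After $T\ge1$ counterexamples, the left side of (5) exceeds $\varepsilon T$. We show that if an interval $I$ contributes at least $\varepsilon'T$ to the right side, then
$$T\le4\kappa|I|\,N_{\pi,\max I}(\varepsilon'/17).\tag{11}$$

Put $m=\lceil3\kappa|I|\rceil\le4\kappa|I|$. By assumption, there are vectors $v(z)\in[0,1]^T$ with $\|v(z)\|_2^2\le m$ and
$$\frac1T\sum_t\mathbb E_{\pi,e_t}[v_t(z)]\ge\frac{\varepsilon'}{12}.$$
Let $k=\lceil T/m\rceil$, so that $m(k-1)\le T-1$. Choose a uniformly random $k$-element set $G\subseteq\{1,\dots,T\}$. For $t\in G$, put
$$u_t(z)=v_t(z)\Big(1+\sum_{i\in G\setminus\{t\}}v_i(z)^2\Big)^{-1/2}.$$
Since $v_t(z)\le1$, the expression in parentheses is at least $\sum_{i\in G}v_i(z)^2$. So $u$ is a decoder for the list $(e_t)_{t\in G}$.

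Given $t\in G$, the sum over $G\setminus\{t\}$ has mean at most $m(k-1)/(T-1)\le1$. (It is empty if $T=1$.) Jensen's inequality gives $\mathbb E_G[u_t(z)\mid t\in G]\ge v_t(z)/\sqrt2$. Hence some $G$ has score at least $\varepsilon'/(12\sqrt2)\ge\varepsilon'/17$. Since $T\le mk$, this proves (11).

For (9), use a single interval. For (10), group the depths $j$ by the value of $\lfloor\log_2(H-j+1)\rfloor$. This gives at most $\log_2(2H)$ intervals, each with $|I|\le H-\max I+1$. Apply (11) to the one that contributes most. $\blacksquare$

For comparison, take singleton intervals in (5) and use $\|x\|_{(m)}\le\sqrt m\|x\|_2$. This recovers, up to a constant, what counterfactual regret minimization gives for unconstrained policies when a scale-free Hedge runs at each history. The resulting bound on the rounds is $N_\pi(c\varepsilon/(H\sqrt\kappa))$ for a constant $c$, with the horizon inside the scale.

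That bound loses a factor $H$ even when all dynamics agree, and the loss can be unbounded. Suppose each environment announces its name with probability $\varepsilon/34$ and otherwise reveals nothing. Then $\sigma\le\varepsilon/34+k^{-1/2}$, so (9) gives $O(\kappa H/\varepsilon^2)$. For large $H$, the other bound is at least the number of names.

**Theorem 3. (Lower Bound for Every Family of Dynamics).** *Fix a set $\mathcal D$ of dynamics, a policy $\pi$, a depth $j$, and $0<\varepsilon\le1/17$. Let $N_{\pi,j}$ refer to $\mathcal D$, and let $\Theta$ contain all policies. Put $b=\kappa(H-j+1)$ and assume $b\ge8\log_2(1/\varepsilon)$. For every randomized refiner, even one that knows $\mathcal D$ and $\pi$, there is a finite set $\mathcal E$ with dynamics in $\mathcal D$ such that:*

*(a) some safe policy agrees with $\pi$ at all depths below $j$;*

*(b) against the exact verifier, the refiner needs at least $b\,N_{\pi,j}(17\varepsilon)/72$ proposals to find an $\varepsilon$-safe policy with probability $1/2$.*

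**PROOF.** *Step 1: a small set of sign matrices.* For integers $n,q\ge1$, there is a set $\mathcal C\subseteq\{\pm1\}^{n\times q}$ with $|\mathcal C|\le2^{6n}q^2$ whose convex hull contains every matrix with all row norms at most $1/2$. This is a variant of known results on random sign polytopes (Litvak et al. 2005), and we include a proof.

Let $w$ be a real matrix with rows $w_r$, and let $X$ be a uniform sign matrix. The variable $\langle w_r,X_r\rangle$ is symmetric, with second moment $\|w_r\|_2^2$ and fourth moment at most $3\|w_r\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|w_r\|_2/2$ with probability at least $3/32>1/11$. The rows are independent, so the set
$$S_w=\Big\{X:\langle w,X\rangle\ge\tfrac12\sum_r\|w_r\|_2\Big\}$$
has density at least $11^{-n}$.

Halfspaces cut out at most $2^{(nq+1)^2}$ subsets of $\{\pm1\}^{nq}$ (Cover 1965). By a union bound, $11^n(nq+1)^2\le2^{6n}q^2$ independent samples meet every $S_w$ with positive probability. Let $\mathcal C$ be such a sample. If $Y$ has row norms at most $1/2$, then $\langle w,Y\rangle\le\max_{X\in\mathcal C}\langle w,X\rangle$ for every $w$. So $Y$ lies in the convex hull of $\mathcal C$.

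*Step 2: a uniform and sparse decoder.* Put $\gamma=17\varepsilon$ and $k=N_{\pi,j}(\gamma)$. Take a list and a decoder whose values $\mu_i=\mathbb E_{\pi,e_i}[u_i]$ average at least $\gamma$.

Replace entry $i$ by $n_i=\lfloor4\mu_i^2/\gamma^2\rfloor$ copies, each with decoder coordinate $u_i/\sqrt{n_i}$. Entries with $n_i=0$ are deleted. The result is still a decoder, and every copy has value at least $\gamma/2$. There are at least $4\sum_i\mu_i^2/\gamma^2-k\ge3k$ copies.

Keep $k$ of them, and replace all decoder entries below $\gamma/4$ by zero. After relabeling,
$$\mathbb E_{\pi,e_i}[u_i(z)]\ge\gamma/4\quad\text{for every }i\le k,$$
and each $u(z)$ has at most $q=\lfloor16/\gamma^2\rfloor\le\varepsilon^{-2}$ nonzero entries. For each $z$, assign distinct columns $\iota_z(i)\in\{1,\dots,q\}$ to these entries.

*Step 3: the specification.* Let $n=\lfloor b/12\rfloor$. Since $b>32$, we have $n\ge b/18$. The set from Step 1 satisfies
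$$|\mathcal C|\le2^{b/2}\varepsilon^{-4}\le2^b=A^{H-j+1}.$$
Fix a map from the action sequences $(a_j,\dots,a_H)$ onto $\mathcal C$. A trajectory $\xi$ now determines its history $z$ of depth $j$ and a matrix $X\in\mathcal C$. Define $f_{r,i}(\xi)=X_{r,\iota_z(i)}$ if $u_i(z)>0$, and $f_{r,i}(\xi)=0$ otherwise.

Draw hidden independent uniform signs $\omega_{r,i}$ for $r\le n$ and $i\le k$. The environment with label $(r,i)$ has the dynamics of $e_i$ and the robustness function
$$\rho_{r,i}=\tfrac12\big(\omega_{r,i}f_{r,i}-\gamma/8\big).$$

Consider the following policy. It follows $\pi$ until it sees $z$. It then draws all its remaining actions so that
$$\mathbb E[X_{r,\iota_z(i)}\mid z]=\omega_{r,i}u_i(z)/2$$
whenever $u_i(z)>0$, and plays them regardless of later states. Step 1 makes this possible. Under the dynamics of $e_i$, this policy has $\mathbb E[\omega_{r,i}f_{r,i}]\ge\gamma/8$. So it is safe, which proves (a).

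*Step 4: each round reveals few signs.* We use the sign-guessing argument of oracle complexity (Braun, Guzmán, and Pokutta 2017). For a proposal $\pi'$, the numbers $x_{r,i}=\mathbb E_{\pi',e_i}[f_{r,i}]$ can be computed without knowing $\omega$. The exact verifier minimizes $\omega_{r,i}x_{r,i}$, breaking ties by label.

Regard the sign of $x_{r,i}$ as a guess of $\omega_{r,i}$, with zero counted as positive. Scan the labels by decreasing $|x_{r,i}|$, breaking ties by label, and reveal signs up to and including the first wrong guess. The revealed signs determine the verifier's answer:

- If the scan stops at a nonzero $x_{r,i}$, that label is the minimizer.
- If it stops at a zero, the minimizer is the first zero, whose sign has been revealed.
- If it never stops, all signs have been revealed.

Each newly revealed sign stops the scan with conditional probability $1/2$. So each round reveals at most two new signs in expectation.

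A wrong guess gives robustness at most $-\gamma/16<-\varepsilon$. An $\varepsilon$-safe proposal therefore causes all $nk$ signs to be revealed. By Markov's inequality, this happens within $T$ proposals with probability at most $2T/(nk)$. Take $T$ to be the largest integer below $nk/4$. Some fixed $\omega$ then has success probability below $1/2$. Since $nk/4\ge bk/72$, this proves (b). $\blacksquare$

Suppose the dynamics in $\mathcal D$ share their transition laws after depth $j=\lceil H/2\rceil$. Later steps then leave the score (1) unchanged, so every policy that agrees with $\pi$ at depths below $j$ has the same $N$. Let $T^*$ be the optimal worst-case number of proposals over instances that have such a safe policy. For $\kappa H\ge16\log_2(1/\varepsilon)$, Theorems 2 and 3 give
$$\frac{\kappa H}{144}\,N_\pi(17\varepsilon)\ \le\ T^*\ \le\ 4\kappa H\,N_\pi(\varepsilon/17)+1.$$
Every family takes this form after its horizon is doubled with idle steps, which does not change $N_\pi$.

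No padding is needed when $A\ge\varepsilon^{-8}$, since Theorem 3 then applies at every depth. For an arbitrary family, that theorem and (10) bound the worst case on both sides by constant multiples of $\kappa\max_{\pi,j}(H-j+1)N_{\pi,j}$, at scales that differ by $O(\log H)$.

**Theorem 4. (Rounds under Model Mismatch).** *Let $0<\delta\le1$, and let $\pi\in\Theta$ be safe. Suppose there are nominal dynamics $Q$ such that, in every $e\in\mathcal E$ and after every past that $\pi$ can generate there, the law $P$ of the next state satisfies*
$$\chi^2(P\,\|\,Q)=\sum_s\frac{P(s)^2}{Q(s)}-1\le\delta.$$
*Then the rule (2)–(4) receives*
$$O\Big(\frac{\kappa\,\min\{H,1/\delta\}\,(1+\delta)^H}{\varepsilon^2}\Big)\tag{12}$$
*counterexamples. Conversely, suppose $1/\delta$ is an integer, $\varepsilon\le1/34$, and $\kappa\min\{H,1/\delta\}\ge8\log_2(1/\varepsilon)$. Then every randomized refiner needs this order of proposals, on some such instance, to succeed with probability $1/2$. Both implied constants are universal.*

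**PROOF.** Let $Q_\pi$ be the law of $\pi$ under the nominal dynamics. Induction on $j$ gives
$$\sum_{|z|=j}\frac{P_{\pi,e}(z)^2}{Q_\pi(z)}\le(1+\delta)^j.$$
By Cauchy–Schwarz,
$$\sum_{|z|=j}\big\|\big(P_{\pi,e_t}(z)\big)_{t\le T}\big\|_2\le\sqrt{T(1+\delta)^j}.$$

Partition the depths into intervals of length $\ell=\min\{H,\lceil1/\delta\rceil\}$, working backwards from $H$. The earliest interval may be shorter. If there is more than one interval, then $(1+\delta)^\ell\ge2$. Theorem 1 gives
$$\varepsilon T\le12\sqrt{3\kappa\ell\,T(1+\delta)^H}\ \sum_{i\ge0}2^{-i/2}.$$
Since $\ell\le2\min\{H,1/\delta\}$, this proves (12).

For the converse, put $d=1/\delta$ and use $d+1$ states. The nominal model draws every state uniformly. A member of $\mathcal D$ fixes one omitted state for each step and draws uniformly from the other $d$, regardless of the actions. Every transition has $\chi^2$-divergence exactly $\delta$.

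Fix a deterministic policy $\pi$. Let $j=H-\min\{H,d\}+1$ and $W=(1+\delta)^j$, so that $W\ge(1+\delta)^H/3$. Choose $k$ members of $\mathcal D$ independently and uniformly. For a fixed history $z$ of depth $j$, we have $P_{\pi,e_i}(z)=WQ_\pi(z)Y_i$, where the $Y_i$ are independent Bernoulli variables with mean $1/W$. By symmetry and Jensen's inequality,
$$\mathbb E\Big[\Big(\sum_iY_i\Big)^{1/2}\Big]=\frac kW\,\mathbb E\Big[\Big(1+\sum_{i\ge2}Y_i\Big)^{-1/2}\Big]\ge\frac kW\Big(1+\frac kW\Big)^{-1/2}.$$
So some list has score at least $(1+k/W)^{-1/2}$. With $\gamma=17\varepsilon\le1/2$, we get
$$N_{\pi,j}(\gamma)\ge\lfloor W(\gamma^{-2}-1)\rfloor\ge\frac{W}{2\gamma^2}.$$
Now apply Theorem 3 with $b=\kappa\min\{H,d\}$. $\blacksquare$

This links the convergence rate to model mismatch. For fixed $A$ and $\varepsilon$ in the stated range, the optimal number of rounds is polynomial in $H$ exactly when $\delta=O((\log H)/H)$. The rule attains it without knowing $\delta$ or the nominal model.

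**Theorem 5. (Markov Proposals Do Not Suffice).** *Let $A=2$ and $0<\varepsilon<1/4$. There is a family of instances, each with a single common dynamics and a safe deterministic Markov policy, on which every randomized refiner restricted to stochastic Markov proposals needs $2^{H-2}$ proposals in the worst case to succeed with probability $1/2$. With unrestricted proposals, the rule (2)–(4) needs $O(H/\varepsilon^2)$.*

**PROOF.** Let the state at step $j$ be $j$. A trajectory is then a string in $\{0,1\}^H$, and a Markov policy is a product distribution $P$. Choose a hidden string $x^*$ of even parity uniformly. One environment has robustness $-\mathbf 1\{\xi\text{ is odd}\}$. For every even $x\ne x^*$, another has robustness $-\frac12\mathbf 1\{\xi=x\}$. Playing $x^*$ is safe.

Let $\alpha$ be the probability of odd parity under $P$. Let $\bar x$ be the coordinatewise mode, with ties broken by a fixed rule, and let $q_j\le1/2$ be the probability of differing from it at step $j$. Then
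$$P(\bar x)=\prod_j(1-q_j)\ge\prod_j(1-2q_j)=|1-2\alpha|.$$
If $P$ is $\varepsilon$-safe, then $\alpha\le\varepsilon$, so $P(\bar x)>1/2$. This forces $\bar x=x^*$.

Now suppose $\bar x\ne x^*$, so the minimum robustness is negative. Every even $x\ne\bar x$ has $P(x)\le\alpha$, because flipping one bit towards $\bar x$ gives an odd string that is at least as likely. The exact verifier therefore returns either the parity environment or the environment of $\bar x$, and which one it returns does not depend on $x^*$.

Until it guesses $x^*$ as a mode, the refiner thus follows a sequence of proposals that is independent of $x^*$. So $T$ proposals succeed with probability at most $T/2^{H-1}$. The last claim follows from (9), since $N_\pi(\varepsilon/17)\le289/\varepsilon^2$. $\blacksquare$

The convexity of $\Theta$ in Theorem 2 therefore cannot be dropped. Memory in the proposals can speed up refinement exponentially, even when the safe policy needs none.

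## 4. Conclusions and Future Directions

The number of counterexamples that refinement needs is governed by two quantities: how many environments one trajectory of a safe policy can tell apart, and how many bits of action remain with which to respond. One entropy-regularized rule achieves the upper bounds for all families of environments without tuning, and it has the optimal rate under $\chi^2$ model mismatch.

These results concern calls to the verifier. The rule uses the full model of each counterexample and optimizes over the tree of histories, which can be exponentially large. It remains open how many simulated trajectories are needed to achieve the same number of rounds. The upper and lower bounds also evaluate $N$ at different scales, and we have not determined the best scale for families where $N$ changes abruptly.
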